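# The continuum limit of the stable configuration for distance-based preferences and small acceptance probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes are scattered at random in dimension $n$, each pair is acceptable with probability $p$, and each node seeks one mate, as close as possible. Mean-field theory describes the stable configuration when $p$ tends to $0$. In this paper $p$ is fixed, below a non-explicit threshold, and the dimension and the norm are arbitrary. For Poisson nodes in $\mathbb R^n$, we prove that the probability of a mate of rank $K$ or worse is asymptotic to $\kappa/(pK)$, with $\kappa\to1$ as $p\to0$. We also prove that the nodes with a distant mate have a scaling limit. For $N$ nodes drawn from a continuous positive density on the torus, we prove that the stable configuration converges in law, without rescaling, along even $N$ and along odd $N$. The limits do not depend on the density, although the threshold on $p$ depends on the ratio of its extreme values.

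**Key-words:** acyclic preferences, stable matching, rank distribution, mean field, scaling limit, universality.

## 1 Introduction

When nodes rank their possible partners by a symmetric mark, such as a distance or a latency, there is exactly one stable configuration [4]. Mathieu, Postelnicu and Reynier [9] studied its statistics when the acceptable pairs form an Erdős–Rényi graph of parameter $p$. For distance-based preferences and one mate per node, they estimated the probability of having no mate of rank better than $K$ by
$$S_R(K)\approx \frac1{p(K-1)+1}. \tag{1}$$
They derived this from independence and symmetry assumptions, in a limit where $p$ is of order $1/N$. Their simulations also show the $1/K$ decay for fixed values of $p$. In that regime only about $1/p$ nodes compete at each length scale, so correlations do not vanish, and they can accumulate over unboundedly many scales. Two questions arise:

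- *Is there an exact power law?* Even if $KS_R(K)$ stays bounded, it might oscillate forever as a function of $\log K$.
- *What do the long links remember?* They could depend on the number of nodes and on their density, or have a law of their own.

The closest rigorous results concern $p=1$. For Poisson nodes, Holroyd, Pemantle, Peres and Schramm [8] proved that the distance $X$ to the mate satisfies $\mathbb P(X>x)\le Cx^{-n}$ and $\mathbb EX^n=\infty$. Holroyd, Martin and Peres [7] obtained the mean-field law when the dimension tends to infinity. Ahlberg, Deijfen and Sfragara [1] treated independent edge marks. On the line, with $p=1$, removing the closest pair merges three independent gaps, and self-similarity can be studied through a closed equation [5, 10]. We know of no earlier exact tail asymptotics or scaling limit for this matching in a fixed dimension $n\ge2$, for any fixed $p$.

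### 1.1 Contribution

We answer both questions for simple matchings and every sufficiently small fixed $p$, in every dimension, without mean-field assumptions. Theorem 2 gives the exact power law and the scaling limit in $\mathbb R^n$. Theorem 3 gives the continuum limit on the torus. The long links forget the density of the nodes, and retain only the parity of their number.

Both results follow from Theorem 1, which states that, in an auxiliary tournament, the influence of one node decays strictly faster than the density of surviving nodes. The threshold on $p$ is not explicit, and the case $p=1$ is not covered.

### 1.2 Roadmap

Section 2 sets the notation. Section 3 gives two exact formulas. Section 4 states the influence bound, and Section 5 derives the limits from it. Section 6 concludes. The influence bound is proved in Appendices A to C.

## 2 Model and notation

We fix $n\ge1$ and a norm $|\cdot|$ on $\mathbb R^n$, scaled so that the unit ball has volume $1$. The nodes form a set $V$ in $\mathbb R^n$ or in the torus $\mathbb T=\mathbb R^n/\mathbb Z^n$. Pairs are acceptable independently with probability $p$. We put $q=p/2$.

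The stable configuration is obtained by examining the pairs by increasing length, and mating each acceptable pair whose two nodes are still free. We write $V_r$ for the set of nodes with no mate at distance less than $r$.

Whether a node belongs to $V_r$ depends only on the paths of decreasing lengths, all less than $r$, that start from it. For Poisson nodes in $\mathbb R^n$ there are almost surely finitely many such paths, so the construction also makes sense there [7, Propositions 2.1 and 2.2].

For a typical node, $S_X(x)$ is the probability of belonging to $V_x$. Likewise, $S_R(K)$ is the probability of not being mated with one of its $K-1$ nearest nodes. We write $U+z$ and $U-z$ for the addition and the deletion of a node, and
$$\nabla_zg(U)=g(U)-g(U-z)\qquad(z\in U).$$

## 3 Exact formulas

### 3.1 The tournament

A matching conserves the parity of the number of free nodes. To avoid this conservation law, we use another process.

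Each pair $\{x,y\}$ carries an independent *coin*. It declares the pair unacceptable with probability $1-p$, and names each of $x,y$ the winner with probability $q$. Pairs are examined by increasing length. If an acceptable pair has both nodes alive, they *fight* and the loser is deleted.

Let $U_r$ be the set alive after the pairs shorter than $r$ have been examined. Let $P_{r,r'}$ be the transition operator for the pairs of length in $[r,r')$.

**Lemma 1.** *Let $V$ and $U_0$ be Poisson processes on $\mathbb T$ with intensities $\lambda f$ and $2\lambda f$. Then $V_r$ has the law of the set obtained from $U_r$ by keeping each node with probability $1/2$.*

**Proof:** Consider an acceptable pair $\{x,y\}$ whose nodes are both present. Thinning and then mating leaves $\emptyset,\{x\},\{y\}$ with probabilities $\frac12,\frac14,\frac14$. Fighting and then thinning gives the same law. Apply this to the pairs one after another. $\square$

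This is the analogue of the classical relation between annihilating and coalescing random walks [2].

### 3.2 The baton

Give a *baton* to a node $z$. Whenever its holder loses a fight, the baton passes to the winner. Let $Z$ be the final holder and $J$ the number of passes.

**Lemma 2.** *For the tournament on the lengths $[r,r')$ started from a finite set $U\ni z$,*
$$\nabla_zP_{r,r'}g(U)=\mathbb E\big[(-1)^J\,\nabla_Zg(U_{r'})\big].$$

**Proof:** It suffices to treat a single pair. Its operator commutes with $\nabla_z$, unless the pair is $\{z,x\}$ with $x\in U$. In that case the left side is
$$(1-p)g(U)+qg(U-x)+qg(U-z)-g(U-z).$$
This equals $(1-p)\nabla_zg(U)+q\nabla_zg(U-x)-q\nabla_xg(U-z)$. $\square$

## 4 Influence of a node

A function $g$ of finite subsets of $\mathbb T$ is *$r$-Lipschitz* if it changes by at most $1$ when a node is added, and by at most $|x-x'|/r$ when a node moves from $x$ to $x'$. Put $\beta=1/(800n^2)$.

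**Theorem 1.** *For each $\Theta\ge1$ there are $p_0,r_*,C>0$, depending only on $n$, the norm and $\Theta$, with the following property. Let $0<p\le p_0$, and let $f$ be a continuous probability density on $\mathbb T$ with $\max f\le\Theta\min f$. Let $r\le r_*$ with $1/r$ an integer, and let $g$ be $r$-Lipschitz. If $U$ is Poisson with intensity $2\lambda f$ and $p\lambda\ge\lambda_0$, then for every $z$,*
$$\big|\mathbb E\,\nabla_zP_{0,r}g(U+z)\big|\le C\,(p\lambda r^n)^{-1-\beta}.$$
*The constant $\lambda_0$ depends also on the modulus of continuity of $f$.*

The proof is in Appendix C. The mean field suggests that $z$ itself survives with probability about $(p\lambda r^n)^{-1}$, which just fails to be integrable in $\lambda$. The extra power comes from cancellations between the signs in Lemma 2.

We use the theorem through the following formula, obtained by differentiating the Poisson series. If $U$ has intensity $2\rho_s$, then
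$$\frac{d}{ds}\,\mathbb E\,g(U_r)=2\int_{\mathbb T}\partial_s\rho_s(z)\;\mathbb E\,\nabla_zP_{0,r}g(U+z)\,dz. \tag{2}$$

## 5 Scaling limits

### 5.1 Distance and rank distributions

**Theorem 2.** *Let $V$ be a Poisson process of unit intensity in $\mathbb R^n$. There are $p_0,C>0$, depending on $n$ and the norm, such that for $0<p\le p_0$ there is $\kappa=\kappa(p)>0$ with*
$$\big|p\,x^nS_X(x)-\kappa\big|\le C(px^n)^{-\beta}\quad(x>0),\qquad \lim_{K\to\infty}pK\,S_R(K)=\kappa .$$
*As $x\to\infty$, the set $x^{-1}V_x$ converges in law to a stationary point process of intensity $\kappa/p$. Moreover, $\kappa(p)\to1$ as $p\to0$.*

**Proof:** Work first on $\mathbb T$ with $f\equiv1$. Put $t=\lambda r^n$ and $\Psi_r(t)=r^n\,\mathbb Eg(U_r)$. By (2) and Theorem 1, $|\Psi_r'(t)|\le C(pt)^{-1-\beta}$ as soon as $pt/r^n\geq\lambda_0$. Hence, for $t<t'$ and $r$ small,
$$|\Psi_r(t)-\Psi_r(t')|\le Cp^{-1}(pt)^{-\beta}. \tag{3}$$
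Now let $r\to0$ with $t=x^n$ fixed. Since decreasing paths are finite in number, the set $r^{-1}V_r$ of the torus converges in law to the set $x^{-1}V_x$ of $\mathbb R^n$.

Take $g(U)=|U|/2$. By Lemma 1, $\Psi_r(t)\to x^nS_X(x)$. So (3) gives the existence of $\kappa$ and the error bound.

Next take a Lipschitz function $\varphi:\mathbb R^n\to[0,1]$ with compact support, and
$$g(U)=r^{-n}\int_{\mathbb T}\prod_{u\in U}\Big(1-\tfrac12\varphi\big(\tfrac{u-a}r\big)\Big)\,da .$$
This function is $r$-Lipschitz up to a factor independent of $r$. By Lemma 1, $\Psi_r(t)$ tends to $\mathbb E\prod_{v\in V_x}(1-\varphi(v/x))$. By (3), these generating functionals converge as $x\to\infty$. The intensities are bounded, so $x^{-1}V_x$ converges in law.

Proposition 7 below bounds an exponential moment of the number of nodes of $U_r$ in a cube of side $r$, uniformly for large $t$. So the limit has intensity $\kappa/p$. The same proposition gives $|\kappa-1|\le3\delta$, where $\delta$ can be arbitrarily small if $p$ is small enough.

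Finally, the $K$-th nearest node lies at a distance $x$ with $|x^n-K|\le K^{2/3}$, except with probability $O(e^{-cK^{1/3}})$. The statement on $S_R$ follows. $\square$

### 5.2 Continuum limit on the torus

We regard the stable configuration as a point process of pairs on $\{(x,y)\in\mathbb T^2:x\ne y\}$, with the vague topology, together with the finite set of unmated nodes.

**Theorem 3.** *Let the $N$ nodes be independent, with a continuous density $f$ on $\mathbb T$ such that $\max f\le\Theta\min f$. Let $0<p\le p_0$, with $p_0$ as in Theorem 1. Then the stable configuration converges in law as $N\to\infty$ along even integers, and also along odd integers. The two limit laws do not depend on $f$.*

**Proof:** Fix $r\le r_*$ with $1/r$ an integer. It suffices to treat the *long part* of the configuration, which consists of the stable pairs of length at least $r$ and the unmated nodes.

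*Poisson number of nodes.* Let $g(U)$ be $|U|/2$, or $\prod_{u\in U}(1-\varphi(u)/2)$ with $\varphi:\mathbb T\to[0,1]$ Lipschitz. For $f\equiv1$, formula (2) gives $\partial_\lambda\mathbb Eg(U_r)=O(\lambda^{-1-\beta})$, so $\mathbb Eg(U_r)$ converges. Along $\rho_s=\lambda(1-s+sf)$, $0\le s\le1$, the same formula shows that $\mathbb Eg(U_r)$ changes by $O(\lambda^{-\beta})$. Hence $V_r$ converges in law to a finite point process that does not depend on $f$.

By Lemma 11 below, the limit almost surely has no pair of length $0$ or $r$, and no two pairs of equal length with a common node. At such sets, the conditional law of the long part given $V_r$ is continuous. So the long part converges in law.

*From $N$ to $N+2$.* Let $\Phi$ be a bounded continuous function of the long part, and let $a_N$ be its mean with $N$ nodes. Cut $\mathbb T$ into a number of equal cubes of order $N$. The *core* of a cube is a concentric cube, smaller by a fixed factor, whose points are closer to each other than to the outside of the cube.

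Let $X$ count the cubes that contain exactly two nodes, both in the core and forming an acceptable pair. Two such nodes are mates, and deleting them does not affect the others. Therefore, for large $N$,
$$\mathbb E_{N+2}[X\Phi]=\binom{N+2}2\mathbb E_N[Y\Phi],\qquad Y=p\sum_{\text{empty cubes}}\Big(\int_{\text{core}}f\Big)^2,$$
and the same holds with $\Phi=1$. By the Efron–Stein inequality, $X/\mathbb EX$ and $Y/\mathbb EY$ have variance $O(1/N)$. Thus $|a_{N+2}-a_N|=O(N^{-1/2})$.

*Fixed number of nodes.* We finish as in the Tauberian theorem for Borel summability [6]. The parity of $N$ is that of the number of unmated nodes. So the mean of $a_N$, for $N$ Poisson and conditioned to be even, has a limit $a$ that does not depend on $f$.

Let $N_i\to\infty$ be even. Along a subsequence, the functions $u\mapsto a_{N_i+2\lfloor u\sqrt{N_i}/2\rfloor}$ converge locally uniformly to a bounded Lipschitz function $\psi$. Apply the central limit theorem with $\lambda=N_i+u\sqrt{N_i}$. It shows that the convolution of $\psi$ with the standard Gaussian is identically $a$. The Gaussian has a non-vanishing Fourier transform, so $\psi\equiv a$. Hence $a_N\to a$ along even $N$. The odd case is identical. $\square$

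### 5.3 Discussion

Theorem 2 shows that (1) has the right exponent at all large ranks, and the right constant in the limit $p\to0$. We do not compute $\kappa$, but there is a simple lower bound.

A node added at the origin is free at radius $x$ with conditional probability $(1-p)^{M}$. Here $M$ counts the nodes $y$ with $|y|<x$ and $y\in V_{|y|}$, in the system without the added node. We have
$$\mathbb EM=\int_{|y|<x}S_X(|y|)\,dy\sim\frac\kappa p\log x^n.$$
Jensen's inequality then gives $\kappa\ge p/\log\frac1{1-p}$.

## 6 Conclusion

For simple matchings and small fixed $p$, distance-based preferences produce an exact power law and a universal continuum limit, in every dimension. Three problems remain open: the extension to all $p\le1$, the dependence of $\kappa$ on the dimension, and multiple matchings, for which we have no analogue of Lemma 1.

## A Mean field over a bounded range of scales

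Throughout the appendices, each node has *mass* $q$, so that the mean-field mass density at radius $s$ is $s^{-n}$. We put $\alpha=1/8$. We write $[x]$ for the Dirac measure at $x$, and $\|\cdot\|$ for the total variation norm. We take $r_*$ small enough that the neighborhoods used in local computations embed in the torus.

### A.1 The linear kernel

For $s\ge1$, let
$$\nu_s(dx)=|x|^{-n}\mathbf 1\{1\le|x|<s\}\,dx,\qquad \mu_s=\sum_{i\ge0}\frac{(-1)^i}{i!}\nu_s^{*i}.$$
Their total masses are $n\log s$ and $s^{-n}$. Differentiating in $s$ gives
$$\mu_s=[0]-\int_{1\le|y|<s}|y|^{-n}\,[y]*\mu_{|y|}\,dy. \tag{4}$$

**Lemma 3.** *The integral $\int(1+|x|^\alpha)\,|\mu_s|(dx)$ is bounded uniformly over powers of two $s$.*

**Proof:** The density of $\nu_2$ is even, bounded, compactly supported and of bounded variation. So $\hat\nu_2(\xi)=n\log2+O(|\xi|)$ and $\hat\nu_2(\xi)=O(1/|\xi|)$, and this density lies in $H^{1/4}$. Since $\hat\nu_s(\xi)=\sum_{1\le 2^i<s}\hat\nu_2(2^i\xi)$, we get
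$$\hat\mu_s(\xi)=e^{-\hat\nu_s(\xi)}\le C\min(1,1/s+|\xi|)^n\le C(1/s+|\xi|)^{1/4}.$$
The Fourier transform of $\mu_{2s}-\mu_s$ is $\hat\mu_s(\xi)(e^{-\hat\nu_2(s\xi)}-1)$. By Plancherel, this measure has a density of $L^2$ norm at most $Cs^{-n/2-1/4}$.

We also have
$$\int e^{|x|/s}\,d(|\mu_s|+|\mu_{2s}|)\le2\exp\int e^{|x|/s}d\nu_{2s}\le Cs^n.$$
So the weighted norm of $\mu_{2s}-\mu_s$ outside a ball of radius $C's\log 2s$ is $O(1/s)$. Inside the ball, Cauchy–Schwarz bounds it by $Cs^{\alpha-1/4}(\log 2s)^{\alpha+n/2}$. Both bounds are summable over powers of two. $\square$

### A.2 Approximate independence

Consider the tournament on the lengths $[s_0,\Lambda)$, with $s_0\in\{0,1\}$, started from a deterministic set $U$. Assume that each cube of a grid of side $\varepsilon$ has mass at most $M\varepsilon^n$. Let $\rho$ be the mass density averaged over these cubes.

A *path* is made of acceptable pairs with lengths in this range. The *ancestry* of a node is the set reached from it by paths of decreasing lengths, the node itself included. An event is *carried by* a set $\Gamma$ if it is determined by the coins of the pairs that meet the ancestry of $\Gamma$. For instance, $\{x\in U_s\}$ is carried by $\{x\}$.

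**Lemma 4.** *There is $C=C(M,\Lambda)$ such that the following hold for $\varepsilon\le1/C$.*

(i) *The expected number of increasing, or decreasing, paths with $i$ edges from a given node is at most $C2^{-i}$.*

(ii) *A given node lies in the ancestry of another with probability at most $Cq$. Events carried by disjoint sets of at most $m$ nodes have covariance at most $Cm^2q$.*

(iii) *Suppose that a bounded Lipschitz function $\sigma$ satisfies, up to a uniform error $\eta$,*
$$\sigma(x,s)=1-\int_{s_0\le|y|<s}\sigma(x,|y|)\,\sigma(x-y,|y|)\,\rho(x-y)\,dy. \tag{5}$$
*Then $|\mathbb P(x\in U_s)-\sigma(x,s)|\le C'(\eta+\varepsilon+q)$ for all $x\in U$. Here $C'$ depends also on the bound and the Lipschitz constant of $\sigma$.*

**Proof:** (i) Cut $[s_0,\Lambda)$ into intervals of length $\varepsilon$. The nodes whose distance to a given point lies in one interval have total acceptance probability at most $C_0\varepsilon$. A monotone path uses the intervals in order. So the expected numbers of paths, weighted by $2^i$, sum to at most $(1-2C_0\varepsilon)^{-\lceil\Lambda/\varepsilon\rceil}\le C$.

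(ii) Let $\mathcal A$ be the ancestry of $\Gamma$, and let $\mathcal A^+$ be $\mathcal A$ together with its acceptable neighbors. By (i), $\mathbb E|\mathcal A^+|\le Cm$, and $\mathbb P(y\in\mathcal A^+)\le Cmq$ for $y\notin\Gamma$.

Explore the two disjoint sets with independent families of coins. Then $\mathcal A_1^+$ and $\mathcal A_2^+$ intersect with probability at most $Cm^2q$. Use the first family on the pairs meeting $\mathcal A_1$, and the second family elsewhere. The resulting family has the correct law. If $\mathcal A_1^+\cap\mathcal A_2^+=\emptyset$, it reproduces both explorations.

(iii) We have exactly
$$\mathbb P(x\in U_s)=1-q\sum_{y\neq x:\,s_0\le|x-y|<s}\mathbb P(x,y\in U_{|x-y|}).$$
By (ii), factorizing the probabilities costs $O(q)$ in total. Replacing the integral in (5) by the sum over the nodes costs $O(\varepsilon+q)$. Grönwall's lemma, applied over the intervals used in (i), concludes. $\square$

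### A.3 Regular cells

Fix a large power of two $L$ and a small negative power of two $\delta$. Put $\varepsilon=\delta^2$. In the setting of Theorem 1, let $r_0=0$ and $r_k=rL^{k-T}$ for $1\le k\le T$. Here $T$ is the largest integer such that $p\lambda(\min f)r_1^n\ge4/\delta$. Thus $L^{nT}$ is of order $p\lambda r^n$. We may assume that $T$ is large, since otherwise Theorem 1 follows from the bound $1$ given by Lemma 2.

*Block $k$* consists of the pairs of length in $[r_k,r_{k+1})$. For $k\ge1$, the *cells of level $k$* are the cubes of the grid of side $r_k$. Such a cell is *$a$-regular* if each of its dyadic subcubes $Q$ of side $ur_k$, with $\varepsilon\le u\le1$, satisfies
$$\big|u^{-n}\,\mathrm{mass}(Q)-1\big|\le a\,\delta\,u^{-\alpha}. \tag{6}$$

The cells of level $0$ are copies of those of level $1$. We call one of them $2$-regular if each subcube of a finer grid, of side $\varepsilon_0r_1$, contains the integer part of its mean initial number of nodes.

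**Lemma 5.** *One can fix $L$ so that the following holds for $\delta$ small, then $\varepsilon_0$ small, $p\lambda$ large and $q$ small. If all cells of level $k\ge0$ are $2$-regular, then after block $k$ the expected masses satisfy (6) at level $k+1$ with $a=3/4$.*

**Proof:** Let $k\ge1$, and take $r_k$ as the unit of length. Then $w=\rho-1$ satisfies $|w|\le2\delta^{3/4}$. Put
$$\sigma(\cdot,s)=s^{-n}\exp\big((\mu_s-[0])*w\big).$$
This function is uniformly Lipschitz, because $\nu_s$ has a density of bounded variation. We have $\rho\,\sigma(\cdot,s)=s^{-n}(1+\mu_s*w)+O_L(\delta^{3/2})$. By (4), $\sigma$ therefore solves (5) up to $O_L(\delta^{3/2})$.

Let $Q$ be a dyadic cube of side $v=uL$. By Lemma 4(iii), its expected final mass, divided by $u^n$, is
$$1+\int\mu_L(dx)\,\bar w(Q-x)+O_L(\delta^{3/2}+q),$$
where $\bar w$ denotes the average of $w$. We claim that the integral is at most $C\delta v^{-\alpha}$ in absolute value, with $C$ independent of $L$.

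Suppose first that $v\le1$. Cut a box with sides at most $v$ into maximal dyadic cubes. Those of side $2^{-i}v$ have total volume $O(2^{-i}v^n)$. So (6) bounds the integral of $w$ over the box by $C\delta v^{n-\alpha}$. Lemma 3 then gives the claim.

Suppose now that $v>1$. Apply the bound on boxes in each unit cell where $Q$ and $Q-x$ differ. This gives
$$|\bar w(Q-x)-\bar w(Q)|\le C\delta\min\big(1,(1+|x|)/v\big)\le C\delta(1+|x|^\alpha)v^{-\alpha}.$$
The claim follows from Lemma 3, since $|\bar w(Q)|\le2\delta$ and $\mu_L$ has total mass $L^{-n}\le v^{-\alpha}$. Choosing $L$ with $CL^{-\alpha}\le1/2$ settles the case $k\geq1$.

For $k=0$, take $r_1$ as the unit. The mean mass density lies in $[4/\delta,4\Theta L^n/\delta]$. As $p\lambda\to\infty$, it is uniformly approximated by functions $\rho_1$ whose Lipschitz constants tend to $0$. So $\sigma(x,s)=(1+\rho_1(x)s^n)^{-1}$ solves (5) up to an arbitrarily small error. The final density $\rho_1/(1+\rho_1)$ is within $\delta/4$ of $1$. Lemma 4(iii), on the grid of side $\varepsilon_0$, concludes. $\square$

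For the next lemma, consider the lengths $[1,\Lambda)$ in units of some $r_k$ with $k\ge1$. With $\Lambda$ and $m$ fixed, $o(1)$ denotes a quantity that is uniformly small when $\delta$ is small, $R_1$ is large, and then $q$ is small.

**Lemma 6.** *Call a node sheltered if all cells within distance $R_1/2$ of it are $3$-regular. Whatever the other cells contain, a sheltered node $x$ satisfies $\mathbb P(x\in U_s)=s^{-n}+o(1)$. Events carried by disjoint sets of at most $m$ sheltered nodes have covariance $o(1)$.*

**Proof:** Replace the content of each cell that is not $3$-regular by a regular set. By Lemma 4(i), this affects the ancestry of a sheltered node with probability $o(1)$. Then apply Lemma 4(ii) and (iii) with $\sigma=s^{-n}$. $\square$

## B Bad cells are rare

For fixed $p$, every scale contains exceptional regions. We show that the dynamics erodes them. The recursion that we use resembles the subcritical phase of the Derrida–Retaux model [3].

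A *perturbed tournament* is a sequence $U^0,\dots,U^T$, where $U^0$ is Poisson with intensity $2\lambda f$. One obtains $U^{k+1}$ from $U^k$ in three steps:

- add or delete at most two nodes;
- run block $k$ with fresh coins;
- add or delete at most two nodes again.

The modifications may depend on the past and on extra randomness.

The *defect* $\mathsf D(c)$ of a cell $c$ of level $k$ is the least mass that must be added to or deleted from $U^k\cap c$ to make it $2$-regular. The cell is *good* if $\mathsf D(c)=0$, and *bad* otherwise. For a set of cells, $\mathsf D$ denotes the sum of the defects.

**Proposition 7.** *Let $\delta$ be small enough for Lemma 5, and let $0<\zeta\le1$. There is $A\ge1/\delta$ such that the following holds for $p$ small and $p\lambda$ large. For every perturbed tournament, every deterministic set $\mathcal B$ of cells of levels $1,\dots,k$, and every deterministic set $\mathcal S$ of cells of level $k$,*
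$$\mathbb E\big[\mathbf 1\{\text{all cells of }\mathcal B\text{ are bad}\}\,e^{A\mathsf D(\mathcal S)}\big]\le\zeta^{|\mathcal B|}2^{|\mathcal S|}.$$

**Proof:** Put $\gamma=\delta\varepsilon^n/8$, and assume $2q\le\gamma$. Changing a mass of at most $8\gamma$ turns an $a$-regular cell into an $(a+1)$-regular one.

*A comparison system.* Condition on the past at the start of block $k$. Let $\bar U$ be obtained from $U^k$ by repairing every cell at minimal cost, with the new nodes in general position. Run the true system and $\bar U$ with the same coins.

A node of $\bar U$ is *deep* if it starts a decreasing path with $R$ edges in $\bar U$. By Lemma 4(i), we can fix $R$ so that the expected deep mass in each cell $c$ of level $k+1$ is at most $\gamma/2$.

Put $\xi_c=0$ if the deep mass in $c$ is at most $\gamma$ and the non-deep survivors of $\bar U$ in $c$ form a $1$-regular set. Otherwise put $\xi_c=1$. Lemma 5, Lemma 4(ii) and Chebyshev's inequality show that $\mathbb P(\xi_c=1)\to0$ as $q\to0$.

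The variable $\xi_c$ depends only on coins within distance $Rr_{k+1}$ of $c$. Split the cells into a bounded number of independent classes and use Hölder's inequality. For each fixed $A'$ and each set $\mathcal S$ of cells of level $k+1$, we get
$$\mathbb E\exp\Big(A'\sum_{c\in\mathcal S}\xi_c\Big)\le e^{\eta_q|\mathcal S|},\qquad\text{with }\eta_q\to0\text{ as }q\to0. \tag{7}$$

*Discrepancies.* A *discrepancy* is a node alive in exactly one of the two systems. Let $Y(c)$ be the final mass of the discrepancies in $c$ that are not deep.

If $\xi_c=0$, then $U^{k+1}\cap c$ differs from a $1$-regular set by a mass of at most $Y(c)+2\gamma$. We can correct a mass $7\gamma$ of this difference, or all of it if it is smaller, and keep that set $2$-regular. If $\xi_c=1$, we use the fact that $\bar U\cap c$ has bounded mass. In both cases,
$$\mathsf D(c)\le\big(Y(c)+C\xi_c-5\gamma\big)_+ . \tag{8}$$

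A new discrepancy appears only when a discrepancy fights a node alive in both systems. With probability $1/2$ the discrepancy dies. Otherwise its opponent becomes a discrepancy, which we call its child. A discrepancy of generation greater than $R$ is deep.

So the nodes counted by $Y(\mathcal S)=\sum_{c\in\mathcal S}Y(c)$ descend, in at most $R$ generations, from initial discrepancies in $\mathcal S^+$. Here $\mathcal S^+$ is the set of cells of level $k$ within distance $Rr_{k+1}$ of $\mathcal S$. We have $|\mathcal S^+|\le C_R|\mathcal S|$.

Let $X$ be the current number of such descendants, and let $B$ be the number of their births so far. Initially $qX\le\mathsf D(\mathcal S^+)+\gamma$. Each birth uses a different node of $\bar U$ near $\mathcal S$, so $qB\le C|\mathcal S|$. For small $\vartheta>0$ we have $\frac12(e^{\vartheta-2\vartheta^2}+e^{-\vartheta})\le1$, so $\exp(\vartheta X-2\vartheta^2B)$ is a supermartingale. Taking $\vartheta=2Aq$ gives
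$$\mathbb Ee^{2AY(\mathcal S)}\le\exp\big(2A\mathsf D(\mathcal S^+)+2A\gamma+CA^2q|\mathcal S|\big).$$
Combine this with (7) by Cauchy–Schwarz. For $q$ small, conditionally on the past,
$$\mathbb E\exp\Big(A\sum_{c\in\mathcal S}(Y(c)+C\xi_c-5\gamma)\Big)\le e^{-3A\gamma|\mathcal S|}\,e^{A\mathsf D(\mathcal S^+)}. \tag{9}$$

*Induction.* Choose $A\geq1/\delta$ with $e^{-3A\gamma}2^{C_R}\le\zeta$. At level $0$ the cells are independent, and $\mathbb Ee^{A\mathsf D(c)}\to1$ as $q\to0$ by Poisson concentration.

To pass to level $k+1$, let $\mathcal B'$ be the part of $\mathcal B$ at that level. Sum over the possible sets $\mathcal S'$ of bad cells in $\mathcal S\cup\mathcal B'$. By (8), (9) and the induction hypothesis, the expectation is at most
$$\zeta^{|\mathcal B\setminus\mathcal B'|}\sum_{\mathcal B'\subset\mathcal S'\subset\mathcal S\cup\mathcal B'}\big(e^{-3A\gamma}2^{C_R}\big)^{|\mathcal S'|}\le\zeta^{|\mathcal B|}(1+\zeta)^{|\mathcal S|}.\qquad\square$$

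## C Proof of Theorem 1

There are four steps:

- we show that, in a good region, most signs in Lemma 2 cancel;
- we represent the influence by a Markov chain with signed weights, divided into rounds;
- we show that a round contracts unless it meets many bad cells;
- we show that such rounds are rare.

Put $\theta=1/(400n)$, and fix $0<\theta_1<1$ with $(12L^{n+\theta})^{\theta_1}\le L^{\theta/2}$. The other constants are chosen in this order: $H$ (with $\Lambda=L^H$); $m$; $\delta$ and $R_1$; $R_2$ and $R_3$; $\zeta$; and finally $p_0,r_*,\lambda_0$.

A point is *safe* at level $k$ if all cells of that level within distance $R_1r_k$ of it are good. By Lemma 6, for at most three nodes that are safe at level $k$, the conditional probability that all of them survive block $k$ is at most
$$L^{-(n-\theta)\cdot(\text{number of these nodes})}. \tag{10}$$

### C.1 Cancellation

Take $r_j$ as the unit, with $1\le j\le T-H$, and run the tournament on the lengths $[1,\Lambda)$. Let $P_W$ be the law of the survivors when the initial set is $W$. Start from $U$ with the baton at $z$. Let $W'=U_\Lambda-Z$, and let $\tau$ be the signed measure $\mathbb E[(-1)^J;(W',Z)\in\cdot\,]$.

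**Proposition 8.** *Given $\Lambda$, the constants $m,\delta,R_1$ can be chosen so that the following holds for $q$ small and $z$ safe. There are numbers $h(y)$, for $y\in U$ with $|y-z|\le m\Lambda$, such that $\sum|h(y)|\le1$ and*
$$\sum_y|h(y)|\,(1+|y-z|^\alpha)\le C_1\Lambda^{-n}, \tag{11}$$
$$\tau=\sum_{y\ne z}h(y)\,P_{U-z-y}\otimes([y]-[z])+e,\qquad\|e\|\le2\Lambda^{-2n}. \tag{12}$$
*The constant $C_1$ does not depend on $\Lambda$.*

**Proof:** Put $h(y)=\mathbb E[(-1)^J;\,Z=y,\,J\le m]$. By Lemma 4(i), $|h(y)|\le Cq$ for $y\ne z$.

*The law of the baton.* Let $x_0=z,x_1,\dots,x_i$ be distinct nodes, with $i\le m$. Suppose that the steps $s_l=|x_l-x_{l-1}|$ satisfy $1\le s_1<\dots<s_i<s_{i+1}:=\Lambda$. These nodes are exactly the successive holders if and only if two conditions hold:

- the coin of $\{x_{l-1},x_l\}$ names $x_l$, for $1\le l\le i$;
- $x_l\in U_{s_{l+1}}$, for $0\le l\le i$.

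The survival of a node is determined recursively through the pairs whose coin names its opponent. So forcing the coins of the first condition does not alter the second, unless one of these nodes lies in the ancestry of another. That has probability $o(1)$. By Lemma 6, the sequence has probability
$$q^i\Big(\Lambda^{-n}\prod_{l=1}^i s_l^{-n}+o(1)\Big).$$

Sums of this expression over the nodes are Riemann sums. The ordering of the steps gives a factor $1/i!$. Hence $h(z)=\Lambda^{-n}+o(1)$ and
$$\sum_{y\ne z}\Big|h(y)-q\Lambda^{-n}\sum_{i=1}^m\frac{(-1)^i}{i!}\nu_\Lambda^{*i}(y-z)\Big|=o(1).$$
As $m\to\infty$, the series defining $\mu_\Lambda$ converges in the weighted norm of Lemma 3. For $m$ large, this gives (11), and also $|\sum_yh(y)|\le\frac32\Lambda^{-2n}$.

*The cluster of the baton.* Let $\Gamma$ be the component of $z$ in the graph of fights. Each of its nodes is joined to $z$ by an increasing path followed by a decreasing one. Modify the distant cells as in Lemma 6 and apply Lemma 4(i). This gives $\mathbb P(|\Gamma|>m)\le C/m+o(1)$, with $C=C(\Lambda)$.

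By counting spanning trees, the probability that $|\Gamma|\le m$ and that $\Gamma$ contains $l$ specified nodes other than $z$ is $O(q^l)$.

Condition on $\Gamma=\Gamma_0$, with $|\Gamma_0|\le m$, and on the coins inside $\Gamma_0$. This determines $Z$ and $J$. The set $W'$ is then the outcome of the tournament on $U\setminus\Gamma_0$, with its law tilted by $(1-p)^X$. Here $X$ counts the pairs $x\in\Gamma_0$, $y\notin\Gamma_0$, of length in $[1,\Lambda)$, that are both alive at radius $|x-y|$ in their separate tournaments.

The variable $qX$ is bounded, and its variance is $o(1)$ by Lemma 6. So the conditional law of $W'$ is within $o(1)$ of $P_{U\setminus\Gamma_0}$ in total variation.

*Deleting a few random nodes is invisible.* Let $W$ be $U$ minus at most two nodes. Let $\varpi$ be a positive measure on the subsets $\Gamma'\subset W$ that have at most $m$ nodes, all within distance $m\Lambda$ of $z$. Suppose that its total mass is at most $v$, and that $\varpi(x\in\Gamma')\le Cvq$ for every $x$. We claim that
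$$\Big\|\sum_{\Gamma'}\varpi(\Gamma')\,(P_{W\setminus\Gamma'}-P_W)\Big\|\le v\cdot o(1). \tag{13}$$

In the tournament on $W$, let $E_{\Gamma'}$ be the event that no pair inside $\Gamma'$ is acceptable and that every node of $\Gamma'$ loses its first fight. On this event, the survivors are those of the tournament on $W\setminus\Gamma'$. Given the coins of that smaller tournament, $E_{\Gamma'}$ has probability
$$(1-O(p))\prod_{x\in\Gamma'}\tfrac12\big(1-(1-p)^{X_x}\big).$$
Here $X_x$ counts the nodes $y$ of the smaller tournament with $1\le|x-y|<\Lambda$ that are alive at radius $|x-y|$.

By Lemma 6, $qX_x=n\log\Lambda+o(1)$ in $L^2$. So the conditional probability is $\chi^{|\Gamma'|}+o(1)$ in $L^1$, where $\chi=\frac12(1-\Lambda^{-2n})$. Thus $P_{W\setminus\Gamma'}$ is within $o(1)$ of the measure of the survivors from $W$ under the weight $\chi^{-|\Gamma'|}\mathbf 1_{E_{\Gamma'}}$.

The event $E_{\Gamma'}$ is carried by $\Gamma'$. Pairs of intersecting sets have $\varpi\otimes\varpi$ measure $O(v^2q)$. By Lemma 6 again, $\sum\varpi(\Gamma')(\chi^{-|\Gamma'|}\mathbf 1_{E_{\Gamma'}}-1)$ has $L^2$ norm $v\cdot o(1)$. This proves (13).

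*End of the proof.* For each $y$ and each sign, apply (13) to the measure of $\Gamma\setminus\{z,y\}$ on the event that $Z=y$, $|\Gamma|\le m$ and $(-1)^J$ has that sign. We can take $v=Cq$ for the $O(1/q)$ nodes $y\ne z$, and $v=1$ for $y=z$. With the convention $U-z-z=U-z$, we obtain
$$\Big\|\tau-\sum_yh(y)P_{U-z-y}\otimes[y]\Big\|\le C/m+o(1).$$
Apply (13) once more, to singletons weighted by the positive and the negative parts of $h$. This gives $\|\sum_yh(y)(P_{U-z-y}-P_{U-z})\|=o(1)$. So the measure $e$ defined by (12) is within $C/m+o(1)$ of $(\sum_y h(y))\,P_{U-z}\otimes[z]$. Taking $m$ large concludes. $\square$

### C.2 A chain with signed weights

Put $g_k=P_{r_k,r}g$. At level $k$ the chain has three kinds of states:

- a *node state* $(U,z)$, with configuration $U$ and value $\nabla_zg_k(U)$;
- a *pair state* $(W,z,y)$, with configuration $W+z$ and value $g_k(W+z)-g_k(W+y)$;
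- a *null state*, with value $0$, after which the tournament simply runs unperturbed.

Each move carries a weight, chosen so that the old value is the expectation of the weight times the new value. Lemma 2, applied to block $0$, brings us to a node state at level $1$ with weight $\pm1$. There are then three moves.

**Plain move.** This applies to a node state at level $j$ when $z$ is unsafe or $j>T-H$. Run one block, and go to $(U^{j+1},Z)$ with weight $(-1)^J$.

**Cancelling move.** This applies to the other node states. It uses (12) and lasts $H$ blocks. Choose one of two branches with a fair coin.

In the first branch, draw $y\ne z$ with probability $|h(y)|$, and go to the null state with the remaining probability. Run the tournament from $U-z-y$. Go to the pair state $(W',z,y)$ with weight $-2\,\mathrm{sgn}\,h(y)$.

In the second branch, let $\bar e$ be the law of $(W',Z)$ plus $\sum_{y\neq z}|h(y)|P_{U-z-y}\otimes([y]+[z])$. Then $|e|\le\bar e$ and $\|\bar e\|\le3$. Sample $(W',x)$ from $\bar e/\|\bar e\|$, by first choosing a term of this sum and then running its tournament. Go to the node state $(W'+x,x)$ with weight $2\|\bar e\|\,de/d\bar e$.

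**Pair move.** This applies to a pair state at level $i$. Put $\ell=|y-z|$. Run block $i$ from $W+z$ and from $W+y$, with the same fresh coins after renaming $z$ as $y$. The batons start at $z$ and $y$. A fair coin decides which of the two runs the configuration follows.

A *tie* occurs if some acceptable pair $\{z,u\}$, with $|u-z|\le r_{i+1}+\ell$, has its length

- within $\ell$ of $r_i$ or of $r_{i+1}$, or
- within $2\ell$ of the length of another acceptable pair $\{u,v\}$ or $\{z,v\}$.

If there is a tie, go to the node state produced by the chosen run. The weight is $2(-1)^J$ for the first run and $-2(-1)^J$ for the second.

If there is no tie, the two runs have the same fights. Go to the pair state $(W',z,y)$ with weight $1$ if $z$ survives, and to the null state otherwise. Lemma 2, applied to both runs, shows that the value is preserved.

The configurations of this chain form a perturbed tournament. A *round* goes from a node state to the next node state, or to level $T$. Its weight $w$ is the product of the weights of its moves. We multiply $w$ by $\min(2,\ell/r)$ if the round ends in a pair state at level $T$, and we put $w=0$ if it reaches the null state. Always $|w|\le6$. Since $g$ is $r$-Lipschitz,
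$$\big|\mathbb E\,\nabla_zP_{0,r}g(U+z)\big|\le\mathbb E\prod_{\text{rounds}}|w|. \tag{14}$$
Rounds that start after level $T-H$ have weight $\pm1$, and we ignore them from now on.

### C.3 Contraction of a round

Consider a round from level $j$ to level $k=j+t$, started with the baton at $z$. It is *spoiled* if $w\neq0$ and some point within distance $6r_k$ of $z$ is unsafe at more than $\theta t$ of the levels $j,\dots,k-1$.

**Lemma 9.** *If $H$ is large enough, then conditionally on the past,*
$$\mathbb E\big[|w|\,L^{(n+\theta)t};\ \text{the round is not spoiled}\big]\le1/2 .$$

**Proof:** If $z$ is unsafe at level $j$, the round is spoiled. Otherwise the second branch of the cancelling move contributes at most $\|e\|\Lambda^{n+\theta}\le2\Lambda^{\theta-n}$, which is at most $1/4$ for $H$ large.

For the first branch, fix $y$ and $t\ge H$. The constants $C$ below do not depend on $H$, $\delta$ or $q$. By (10), for at most three given nodes, the indicator that they are all still present, multiplied by $L^{n-\theta}$ for each node and each level at which it was safe, is a supermartingale. We use this in two cases.

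*First case: the round ends in a pair state at level $T$, or it ends by a tie and $\ell>r_jL^{t/2}$.* The node $z$ must survive from level $j+H$ to level $k-1$, while being unsafe at most $\theta t$ times. This has probability at most $C\Lambda^nL^{-nt+(n+1)\theta t}$. In both situations,
$$|w|\le4(\ell/r_j)^\alpha L^{-\alpha t/2}.$$

*Second case: the round ends by a tie in block $k-1$, and $\ell\le r_jL^{t/2}=r_kL^{-t/2}$.* Suppose that the tie involves two nodes $u,v$. They lie within $6r_k$ of $z$. Since the round is not spoiled, both are safe at some level $i\in[j,j+2\theta t]$.

Fix $i$. Good cells have mass at most $2$. The condition on the lengths confines $(u,v)$ to a set whose $Cr_i$-neighborhood has volume at most $Cr_k^{2n}L^{-t/2}$. So at level $i$ there are at most $Cq^{-2}L^{2nt-t/2}$ candidates $(u,v)$.

The nodes $u,v$ must survive from level $i$ to level $k-1$, and $z$ must survive from level $\max(i,j+H)$ to level $k-1$. Together they survive at least $3t-9\theta t-H-3$ safe blocks. This has probability at most $C\Lambda^nL^{-3nt+12n\theta t}$. The two pairs of the tie are then acceptable with probability $p^2$.

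Summing over the candidates and over $i$ gives at most
$$Ct\,\Lambda^nL^{-nt-t/2+12n\theta t}.$$
A tie that involves only $u$ obeys the same bound. There are then at most $Cq^{-1}L^{nt-t/2}$ candidates, two nodes must survive, and one pair must be acceptable.

Now multiply by $L^{(n+\theta)t}$, and sum over $y$ using (11). The first branch contributes at most
$$C\sum_{t\ge H}t\,L^{-t/16+13n\theta t}.$$
Since $13n\theta<1/16$, this is at most $1/4$ for $H$ large. $\square$

### C.4 Spoiled rounds are rare

Call two cells *adjacent* if their levels are positive and differ by at most one, and if their distance is at most $R_3$ times the larger side. This graph has bounded degree. So the number of connected sets of $s$ cells that contain a given cell is at most $C^s$.

By Proposition 7, we can therefore choose $\zeta$ so that, for each cell $c$ and each $t\ge1$,
$$\mathbb P\big(c\text{ lies in a connected set of at most }6t\text{ cells, at least }\theta\theta_1t\text{ of them bad}\big)\le(12L^{n+1})^{-t}. \tag{15}$$

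**Lemma 10.** *The total length of the spoiled rounds exceeds $\theta_1T$ with probability at most $CT^{2n}(12L^{n+1})^{-T}$.*

**Proof:** In block $0$, the expected number of increasing paths with $i$ edges from $z$ is at most $C^i/i!$. So, up to a negligible probability, the baton starts block $1$ in one of $O(T^{2n})$ given cells. We may assume that the event in (15), with $t=T$, fails for each of them.

We follow the baton through the later blocks. During a run from $U-z-y$, we regard it as staying at $z$. Its position at the start of block $k$ is a *checkpoint*. It creates a new checkpoint whenever it gets farther than $R_2r_{k+1}$ from all earlier checkpoints of that block.

To a checkpoint of block $k$ we attach the cell of level $k$ that contains it. If $R_3$ is large compared with $L(R_1+R_2+m)$, the cells of any initial sequence of checkpoints form a connected set.

A checkpoint of block $k$ is *calm* if all cells of level $k$ within distance $R_2r_{k+1}/3$ of it are good. To create a further checkpoint in that block, the baton must first follow an increasing path with $\lfloor R_2/3\rfloor$ edges inside these cells. The coins of the longer pairs are still unexamined. By Lemma 4(i), the conditional probability of this is at most $C2^{-R_2/3}$, where $C$ does not depend on $R_2$.

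Suppose that there are more than $3T$ checkpoints. Among the first $3T$, at least $2T$ are followed by another one in the same block. There are two possibilities:

- At least $T$ of these are not calm. They yield $T$ distinct bad cells in a connected set of at most $4T$ cells, which we have excluded.
- At least $T$ of these are calm. This has probability at most $(8C2^{-R_2/3})^T$, which is at most $(12L^{n+1})^{-T}$ for $R_2$ large.

Suppose finally that there are at most $3T$ checkpoints. For each spoiled round and each of its levels, add the following to the checkpoint cells:

- the cell containing the starting node of the round;
- the cell containing the point that spoils the round;
- a bad cell near that point, if it is unsafe at this level.

The result is a connected set of at most $6T$ cells. If the spoiled rounds have total length greater than $\theta_1T$, it contains at least $\theta\theta_1T$ bad cells. We have excluded this too. $\square$

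### C.5 End of the proof

Put $\phi=1/2$ for a spoiled round, and $\phi=|w|L^{(n+\theta)t}$ for the others. By Lemma 9, $\mathbb E\prod\phi\le1$. For a spoiled round,
$$|w|L^{(n+\theta)t}\le(12L^{n+\theta})^t\phi .$$
The rounds cover at least $T-H$ levels. Outside the event of Lemma 10, we thus have
$$\prod|w|\le L^{-(n+\theta)(T-H)}(12L^{n+\theta})^{\theta_1T}\prod\phi\le CL^{-(n+\theta/2)T}\prod\phi .$$
On that event we use $\prod|w|\le6^T$. So (14) is at most $CL^{-(n+\theta/2)T}$. Since $L^{nT}$ is of order $p\lambda r^n$ and $\theta/(2n)=\beta$, Theorem 1 is proved. $\square$

### C.6 Absence of ties in the limit

**Lemma 11.** *Fix $p$ and $r$ as in Theorem 1, with $f\equiv1$. Let $\pi(\ell,\lambda)$ be the probability that $U_r$ contains a pair whose length is within $\ell$ of $0$ or $r$, or two pairs with a common node whose lengths differ by less than $\ell$. Then $\lim_{\ell\to0}\limsup_{\lambda\to\infty}\pi(\ell,\lambda)=0$.*

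**Proof:** Take $\ell=rL^{-t/2}$, and take $\lambda$ so large that $T>t$. By (15), except with probability $O(2^{-t})$, no point of $\mathbb T$ is unsafe at more than $\theta t$ of the levels $T-t,\dots,T-1$. Any three nodes are then simultaneously safe at some level $i\in[T-t,\,T-t+3\theta t]$.

As in Lemma 9, there are $O(L^{3nt-t/2})$ candidate triples at level $i$. By (10), each survives up to level $T$, with so few unsafe levels, with probability at most $L^{-3nt+15n\theta t}$. Since $15n\theta<1/2$, the sum over the candidates and over $i$ tends to $0$ as $t\to\infty$. Single pairs are counted in the same way. $\square$
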